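# BLOG: A Short Proof of the Split Tree Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A BLOG model describes possible worlds whose objects, and whose dependencies, vary from one world to the next. The central theorem about the language says that a model with discrete variables defines a unique distribution if some split tree covers all its basic variables. We give a short, self-contained proof. Each variable receives one independent uniform random number, which turns the model into a system of deterministic equations. These equations always have a solution, and the required product formula is then the formula for the volume of a box. We also derive the termination and convergence of likelihood weighting on countable, discrete, structurally well-defined contingent Bayesian networks, for finite queries and finite evidence of positive probability.

## 1 Introduction

A modeler who does not know which objects exist usually does not know which variables depend on which, either. The observed color of a ball depends on the true color of whichever ball was drawn, and there may be infinitely many candidates. The BLOG language (Milch et al., 2004) lets the modeler write such local dependencies directly. One must then show that they fit together into a single probability distribution.

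The main theorem of Milch et al. (2004, Sec. 4.4) guarantees this for discrete models that have a covering *split tree*, a schedule that chooses the next variable to sample from the values seen so far. Their report defers the proof to companion work (see Milch et al., 2005a; 2005b; Milch, 2006). The established approach builds a measure by sampling in the order of one tree. Two tasks then remain. One must show that the measure also respects every other legitimate sampling order, and that the sampled values describe a possible world.

Our proof avoids the first task by attaching the randomness to variables rather than to sampling steps, so the measure is defined without reference to any order. It handles the second by giving unsampled variables the values null and 0, so that every stage of the construction is already a possible world. We rely on three textbook facts:

- A partially ordered set in which every chain has an upper bound has a maximal element (Zorn's lemma).
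- Independent uniform random variables exist on any index set.
- Two probability measures are equal if they agree on a family that generates the event space and is closed under finite intersections.

We use no earlier result about BLOG.

Sec. 2 illustrates the issues, and Sec. 3 gives the definitions and two elementary lemmas. The theorem is proved in Sec. 4. Sec. 5 deduces the report's result on likelihood weighting, and Sec. 6 discusses earlier work. Like the report, we treat only *discrete* models, in which each variable has countably many values.

## 2 Example BLOG Models

**Example 1** (Milch et al., 2004). *An urn holds $N$ balls, where $N$ is Poisson. Each ball's color is set by a fair coin. Balls are drawn with replacement, and their colors are observed with noise.*

Here the variables constrain one another. If $N=2$, the color of ball 3 must be null, so some assignments of values describe no world.

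**Example 2.** *A coin determines which of two witnesses speaks first. The second witness's statement depends on that of the first.*

Here no fixed sampling order works. But suppose we hand a random number to the coin and to each witness in advance. Each statement becomes a function of the speaker's number and of what the speaker has heard. The resulting equations are cyclic, yet they have exactly one solution. The general proof follows this pattern.

## 3 Semantics

### 3.1 Possible worlds

Fix a BLOG model $M$. Its *guaranteed* objects exist in all worlds. Every other potential object is a finitely nested tuple

$$q=(\tau,(f_1,o_1),\dots,(f_k,o_k),n),\qquad n\ge1 .$$

This is the $n$th object obtained by applying the potential object pattern (POP) $(\tau,f_1,\dots,f_k)$ to the objects $o_1,\dots,o_k$.

**Definition 1.** *A* possible world *consists of:*

- *a set of existing objects that contains the guaranteed ones and, along with any $q$ as above, contains $o_1,\dots,o_k$ and the tuples obtained from $q$ by lowering $n$;*
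- *for each random functor, a map that sends tuples of existing objects to existing objects or* null*, respecting types.*

These data fix the rest of the model structure. Nonrandom functors are given by $M$, and generating functors read the entries $o_i$ off the tuple $q$. We write $\Omega$ for the set of possible worlds.

The set $\mathbf V$ of *basic variables* has members of two kinds.

- A *functor application variable* gives the value of a random functor on a tuple of potential objects, or null if one of them does not exist. Its *default* value is null.
- A *number variable*, with values in $\mathbb N\cup\{\infty\}$, counts the objects generated by applying a POP to a tuple of potential objects. Its default value is 0.

In both cases, the objects in the tuple are the variable's *arguments*. The event space on $\Omega$ is generated by the basic variables.

Distinct POPs for a type have distinct sets of generating functors, so the objects generated by a POP application are the existing tuples that begin with it. For a non-guaranteed object $q$, let $N_q$ be the number variable of its POP application and $n_q$ its final entry. Objects are numbered consecutively, so $q$ exists exactly when $N_q\ge n_q$.

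An *instantiation* $\sigma$ assigns values to a set $\mathrm{vars}(\sigma)\subseteq\mathbf V$, and we regard it as a set of entries $X=x$. It is *complete* if $\mathrm{vars}(\sigma)=\mathbf V$. An entry $X=x$ *mentions* a non-guaranteed object $q$ if $x$ is not the default, and $q$ is either $x$ or an argument of $X$.

**Lemma 1.** *Reading off the basic variables is a bijection from $\Omega$ to the complete instantiations $a$ such that*

$$a(N_q)\ge n_q\quad\text{whenever an entry of $a$ mentions } q. \tag{$*$}$$

*Proof.* In a world, every mentioned object exists, so $(*)$ holds. The number variables fix the existing objects and the other variables fix the random functors, so the map is injective.

Conversely, given $a$ satisfying $(*)$, let a non-guaranteed $q$ exist when $a(N_q)\ge n_q$. This condition survives lowering $n_q$. It also makes $a(N_q)$ nonzero, so the arguments of $N_q$ exist by $(*)$. Interpret the random functors according to $a$. By $(*)$, non-null values occur only at existing arguments and are themselves existing objects. This gives a world whose basic variables are $a$. □

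From now on we identify worlds with these instantiations.

### 3.2 Probability functions and support

For each variable $X$ and world $\omega$, the dependency and number statements supply a distribution $\rho^X_\omega$ on the values of $X$. We need only two of the rules that the language imposes (Milch et al., 2004, Sec. 4.3.1):

- If an argument of $X$ does not exist in $\omega$, then $\rho^X_\omega$ is concentrated on the default.
- A non-guaranteed object has positive probability under $\rho^X_\omega$ only if it exists in $\omega$.

**Definition 2.** *Let $[\sigma]$ be the set of worlds that extend $\sigma$, and call $\sigma$* achievable *if this set is nonempty. An achievable $\sigma$* determines *$X$ if $X$ is constant on $[\sigma]$. It* supports *$X$ if $\rho^X_\omega$ is constant on $[\sigma]$, in which case we call this distribution $\rho^X_\sigma$.*

Both properties pass to achievable extensions of $\sigma$.

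**Definition 3.** *Let $\sigma^0$ be the completion of $\sigma$ that gives every other variable its default value. We call $\sigma$* closed *if $\sigma^0$ is a world.*

The next lemma is all that the main proof needs to know about objects.

**Lemma 2.**

(a) *If $X$ has its default value in a world $\omega$ and $\rho^X_\omega(x)>0$, then changing $X$ to $x$ yields a world.*

(b) *The empty instantiation is closed, as is the union of any chain of closed instantiations.*

(c) *If a closed $\sigma$ determines a variable $X\notin\mathrm{vars}(\sigma)$, then it supports $X$.*

*Proof.* (a) By the two rules, the new entry mentions only objects that exist in $\omega$. No number variable decreases, so $(*)$ still holds.

(b) The all-default instantiation mentions nothing. If an entry of the union mentions $q$, that entry lies in some closed member of the chain. Since $n_q\ge1$, this member must itself assign $N_q$ a value of at least $n_q$. Hence so does the union.

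(c) The variable $X$ has its default value in $\sigma^0$, and hence throughout $[\sigma]$. If $\omega\in[\sigma]$ and $\rho^X_\omega(x)>0$, then (a) gives a world in $[\sigma]$ where $X=x$, so $x$ is the default. Thus $\rho^X_\omega$ is the same point mass for all $\omega\in[\sigma]$. □

### 3.3 Split trees

**Definition 4.** *A* split tree *is a tree of finite instantiations rooted at $\varnothing$. Each non-leaf node $\sigma$ supports a designated variable $X_\sigma\notin\mathrm{vars}(\sigma)$, and its children are all the achievable instantiations $(\sigma;X_\sigma=x)$. The tree* covers *$\mathbf V$ if, for each $X\in\mathbf V$, every maximal path from the root contains a node that determines $X$.*

Instantiating $X$ is one way for a node to determine it.

### 3.4 Declarative semantics

The 2004 report does not spell out the independence assumptions that a distribution must obey. We use the product formula of the published version (Milch et al., 2005a).

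**Definition 5.** *A finite instantiation $\sigma$ is* self-supporting *if its entries can be listed as $X_1=x_1,\dots,X_n=x_n$ so that, for each $i$, the prefix $\sigma_{i-1}$ formed by the first $i-1$ entries is achievable and supports $X_i$. A probability measure $P$ on $\Omega$* satisfies *$M$ if, for every such listing,*

$$P([\sigma])=\prod_{i=1}^n\rho^{X_i}_{\sigma_{i-1}}(x_i). \tag{1}$$

*The model is* well-defined *if exactly one measure satisfies it.*

By the chain rule, (1) says that $X$ has conditional distribution $\rho^X_\sigma$ given any positive-probability, self-supporting $\sigma$ that supports $X$ and does not instantiate it. Sec. 4.2 derives a further form of this property.

The listing matters. In Ex. 1, the entry "ball 1 is black" implies that ball 1 exists, and so supports its own variable. Its probability is nevertheless $P(N\ge1)/2$ rather than $1/2$.

## 4 Well-Defined BLOG Models

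### 4.1 Existence and uniqueness

**Theorem 1.** *A discrete* BLOG *model with a split tree that covers $\mathbf V$ is well-defined. More generally, a discrete* BLOG *model is well-defined under the following condition:*

(C) *There is a countable set $S$ of self-supporting instantiations such that, for every world $\omega$ and variable $X$, some $\gamma\in S$ with $\gamma\subseteq\omega$ determines $X$.*

*Proof.* The nodes of a covering split tree form such a set $S$. They are self-supporting, there are countably many at each depth, and the nodes contained in any given world form a maximal path. So assume (C).

Enumerate the values of each variable $X$. Given a distribution $p$ on these values, cut $[0,1)$ into consecutive half-open intervals of lengths $p(x)$. Let $F_X(p,t)$ be the value whose interval contains $t$. This value always has positive probability under $p$, and it has distribution $p$ when $t$ is uniform. For $u\in[0,1)^{\mathbf V}$, consider the equations

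$$\omega(X)=F_X(\rho^X_\omega,u_X)\qquad(X\in\mathbf V). \tag{2}$$

*Step 1: For every $u$, some world solves (2).* Call an instantiation $\sigma$ *stable* if it is closed and every world in $[\sigma]$ satisfies the equations for the variables in $\mathrm{vars}(\sigma)$. By Lemma 2(b), $\varnothing$ is stable, and so is the union of a chain of stable instantiations. Take a maximal stable $\sigma$.

This $\sigma$ instantiates every variable $X$ that it supports. Otherwise we could add the entry $X=F_X(\rho^X_\sigma,u_X)$. The result would be closed, by Lemma 2(a) applied to $\sigma^0$, and therefore stable. By Lemma 2(c), $\sigma$ also instantiates every variable that it determines.

Now take any $X$, and choose $\gamma\in S$ with $\gamma\subseteq\sigma^0$ that determines $X$. If a proper prefix of $\gamma$ lies in $\sigma$, then $\sigma$ supports the next variable of $\gamma$ and so instantiates it. The two values agree, since both instantiations lie in $\sigma^0$. By induction $\gamma\subseteq\sigma$, so $\sigma$ determines $X$ and hence instantiates it. Thus $\sigma$ is complete, and by stability it is a world that solves (2). Choose one solution $\omega_u$ for each $u$.

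*Step 2: Self-supporting instantiations correspond to boxes.* For $\sigma$ listed as in Def. 5,

$$\omega_u\in[\sigma]\iff F_{X_i}\big(\rho^{X_i}_{\sigma_{i-1}},u_{X_i}\big)=x_i\ \text{ for } i=1,\dots,n. \tag{3}$$

This follows by induction on $n$: once $\omega_u\in[\sigma_{i-1}]$, the equation for $X_i$ reads $\omega_u(X_i)=F_{X_i}(\rho^{X_i}_{\sigma_{i-1}},u_{X_i})$. The right side of (3) confines $n$ distinct coordinates of $u$ to fixed intervals. It describes a box whose volume is the product in (1).

*Step 3: These events fix the measure.* Let $\mathcal C$ consist of the empty event and the events $[\sigma]$ with $\sigma$ self-supporting. If two such events $[\sigma]$ and $[\gamma]$ meet, their intersection is $[\sigma\cup\gamma]$. Listing $\sigma$ and then the remaining entries of $\gamma$ shows that $\sigma\cup\gamma$ is self-supporting, so $\mathcal C$ is closed under intersection. By (C), each event $\{X=x\}$ is a countable union of members of $\mathcal C$, so $\mathcal C$ generates the event space. Hence at most one measure satisfies (1).

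Since $\mathcal C$ generates the event space, (3) also shows that $u\mapsto\omega_u$ is measurable. Let the coordinates of $u$ be independent and uniform. By Step 2, the distribution $P$ of $\omega_u$ satisfies (1). □

When $\mathbf V$ is countable, we may take $S$ to contain all self-supporting instantiations. Theorem 1 therefore includes the criterion of Milch et al. (2005a), which asks that $\mathbf V$ be countable and that, in each world, each variable belong to a self-supporting instantiation that agrees with that world.

### 4.2 Sampling and conditional distributions

The theorem is now proved. We record what the construction says about the report's other descriptions of the semantics.

Suppose we walk down a covering split tree, using $u_X$ whenever we sample $X$. By (3), every instantiation we reach lies in $\omega_u$. So the walk never leaves the tree, and for a given $u$ all covering trees produce the same world. Moreover, the events of the nodes of one such tree are pairwise nested or disjoint, and they generate the event space. Imposing (1) on these nodes alone therefore already singles out $P$.

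The next result confirms that the probability functions are the conditional distributions of $P$. Taking $\sigma=\varnothing$ gives the conditional distribution of $X$, and general $\sigma$ gives context-specific independence.

**Proposition 1.** *Let $M$ be discrete and satisfy (C). Let $\sigma$ be self-supporting, let $X\notin\mathrm{vars}(\sigma)$, and let $p$ be a distribution on the values of $X$. Then $E=\{\omega\in[\sigma]:\rho^X_\omega=p\}$ is an event up to a $P$-null set, and $P(E\cap\{X=x\})=P(E)\,p(x)$ for all $x$.*

*Proof.* Let $S_X$ be the countable set of prefixes of members of $S$, including the members themselves, that support $X$ without instantiating it. We claim that every $\omega_u$ extends a member of $S_X$. Choose $\gamma\in S$ with $\gamma\subseteq\omega_u$ that determines $X$. If $\gamma$ instantiates $X$, take the prefix before $X$. Otherwise, note that by (3) each entry of $\gamma$ has positive probability given its prefix. Repeated use of Lemma 2(a) shows that $\gamma$ is closed, and Lemma 2(c) gives $\gamma\in S_X$.

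Up to a null set, then, $E$ is the union of the events $[\sigma]\cap[\gamma]$ over those $\gamma\in S_X$ with $\rho^X_\gamma=p$. By (3), whether $\omega_u$ lies in this union does not depend on $u_X$. When it does lie there, $\omega_u(X)=F_X(p,u_X)$. The result follows because $u_X$ is independent of the other coordinates. □

## 5 Inference

The report states its inference result for *contingent Bayesian networks* (CBNs), whose definition we take from Milch et al. (2005b). A CBN has countably many discrete variables, and every complete instantiation is a world. Each variable $X$ has a decision tree. Its internal nodes test variables, none twice on a path, and its leaves carry distributions for $X$.

For a world $\omega$, let $G_\omega$ be the graph with an edge $Y\to X$ whenever $Y$ is tested on the path that $\omega$ follows in the tree for $X$. The CBN is *structurally well-defined* if every $G_\omega$ has:

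- (A1) no cycle;
- (A2) no infinite chain $X_1\leftarrow X_2\leftarrow\cdots$;
- (A3) no variable with infinitely many parents.

By (A3), each world reaches a leaf of each tree, and this leaf defines $\rho^X_\omega$.

Given a finite set $\mathbf Q$ of query variables and a finite evidence instantiation $\mathbf e$, a *sampling step* starts from $\sigma=\varnothing$, $w=1$ and an empty stack. It repeats the following.

1. If the stack is empty, push the first variable of $\mathbf Q\cup\mathrm{vars}(\mathbf e)$ that $\sigma$ does not instantiate. If there is none, return $(\sigma,w)$.
2. Follow $\sigma$ down the tree of the top variable $X$. If this stops at a test of an uninstantiated variable, push that variable.
3. If it instead reaches a leaf with distribution $p$, pop $X$ and add an entry $X=x$ to $\sigma$. For an evidence variable, take $x=\mathbf e(X)$ and multiply $w$ by $p(x)$. For any other variable, draw $x$ from $p$.

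Likelihood weighting performs independent sampling steps. It estimates $P(\mathbf Q=\mathbf q\mid\mathbf e)$ by the fraction of the total weight carried by samples that agree with $\mathbf q$. As in the report, tree lookups and draws are treated as primitive operations.

**Theorem 2.** *A structurally well-defined CBN is satisfied by a unique measure $P$. For finite $\mathbf Q$ and $\mathbf e$, every sampling step terminates. If $P([\mathbf e])>0$, the estimates converge to $P(\mathbf Q\mid\mathbf e)$ with probability 1.*

*Proof.* Consider a run in which the draws may return arbitrary values. At any moment, the stack is a path in $G_\omega$ for each $\omega\supseteq\sigma$, so by (A1) it contains no repeats. Only uninstantiated variables are pushed, and popping a variable instantiates it. Inductively, then, $\sigma$ only grows and no variable is pushed twice.

Extend all the values assigned during the run to one world $\omega$. Every pushed variable lies on a backward path in $G_\omega$ from $\mathbf Q\cup\mathrm{vars}(\mathbf e)$. These paths form finitely many trees, which are finitely branching by (A3) and have no infinite branch by (A1) and (A2). Such trees are finite by König's lemma, so the run terminates. Its output is self-supporting in the order in which variables were popped.

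Given $\omega$ and $X$, run the procedure with $\mathbf Q=\{X\}$ and no evidence, answering each draw from $\omega$. The output lies in $\omega$ and instantiates $X$. There are only countably many finite instantiations, so (C) holds. Choose default values arbitrarily. Parts (a) and (b) of Lemma 2 are trivial for a CBN, and (c) follows from (a) as before. The proof of Theorem 1 therefore applies and gives $P$.

Now fix $\mathbf Q$ and $\mathbf e$. Each $\omega\in[\mathbf e]$ extends exactly one possible output, the one obtained by answering each draw from $\omega$. So the events $[\sigma]$ of the possible outputs form a countable partition of $[\mathbf e]$. The probability of returning $\sigma$ is the product of the non-evidence factors in (1), and its weight is the product of the evidence factors. Summing over outputs,

$$\mathbb E\big[w\,\mathbf 1\{\mathbf q\subseteq\sigma\}\big]=\sum_{\sigma\supseteq\mathbf q}P([\sigma])=P([\mathbf q]\cap[\mathbf e]),\qquad \mathbb E[w]=P([\mathbf e]).$$

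Since $0\le w\le1$, the strong law of large numbers applies to the numerator and denominator of the estimate, simultaneously for the countably many values $\mathbf q$. □

## 6 Related Work

The language and the statements proved here are due to Milch et al. (2004; 2005a; 2005b). Condition (C) merely combines two of their hypotheses. The fullest treatment is Milch's (2006) dissertation. As we recall those proofs, they treat the successive choices of a sampling schedule as auxiliary variables, construct a measure for that sequence, and transfer it to the original variables. They then verify (1) for instantiations that do not follow the schedule. In our proof, the single equivalence (3) replaces the auxiliary model, the transfer and the verification.

Lemma 1 covers the ground of the report's Lemmas 1–3, and a similar characterization appears in Wu et al. (2018). Closed instantiations take the place of the report's Lemma 5, which asserts without proof that sampled values are achievable. In Sec. 5, the use of König's lemma comes from the report. The idea of partitioning the evidence into self-supporting instantiations is also from that line of work (see Milch & Russell, 2006).

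Writing a model as a deterministic function of independent choices is an old idea. It underlies structural equation models (Pearl, 2000), the distribution semantics of logic programs (Sato, 1995) and random-world semantics (McAllester et al., 2008). Propp and Wilson (1998) fix all random choices in advance to show that the order of operations does not affect a sampler's output. The closest argument we know is that of Vennekens et al. (2009), who use this device to show that all execution trees of a CP-logic theory give the same distribution. Our contribution is to make it work briefly for BLOG, where trees may be infinite and variables are constrained by the existence of objects.

Bárány et al. (2014) and Grohe et al. (2020) prove order independence for probabilistic Datalog by comparing chase trees. Wu et al. (2018) use projective families of measures to extend BLOG to arbitrary measurable spaces. Their theorem requires one fixed well-founded dependency graph, which Ex. 2 lacks, so neither their result nor Theorem 1 contains the other.

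## 7 Conclusions

For a discrete BLOG model, a covering split tree ensures that the equations (2) can be solved and that self-supporting instantiations generate the event space. Existence, uniqueness and independence of the sampling order all follow from these two facts. Step 3 uses countable unions, so the argument as given does not cover continuous variables.
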